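\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{conjecture}{Conjecture}

\begin{document}

\title{Tight Time Bounds for Sequential Optimal Unimodal Fitting Under a Changing Class Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With a fixed class weight, the optimal unimodal classifier of a stream of $N$ scored samples can be updated in $O(\log N)$ time. We ask what happens when the class weight changes and applies to all past samples, as it does when the two classes are kept balanced. We give a deterministic algorithm whose worst-case update time depends on how fast the weight drifts, and prove that its exponent is optimal at every drift rate under the Online Matrix-Vector conjecture. The exponent is $1/4$ for balanced classes, $2/5$ for an arbitrary class weight, and $1/2$ if large sample weights are also allowed.
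\end{abstract}

\section{Introduction}

Many learning models produce a real score, which must be post-processed before a decision can be made. If a larger score always favors the positive class, the usual choice is a monotone transform \cite{zadrozny}. If the positive class occupies a middle range of scores, a unimodal transform is more appropriate \cite{stout}.

Gokcesu and Gokcesu \cite{source} study unimodal transforms under linear losses, including classification with a class weight and sample weights. They show that a rectangular function is optimal and update it in $O(\log N)$ time per sample. The underlying tree for maximum-sum intervals also appears in work on discrepancy \cite{dgm}.

This method needs the loss of each sample to be fixed on arrival. The class weight, however, is often unknown at that time, since costs and priors are revised \cite{elkan}. The standard balanced weight, which is the ratio of the class counts, changes with almost every sample. Each change alters the losses of past samples throughout the tree. We therefore ask: \emph{how fast can the optimal rectangle be maintained when the class weight moves?}

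For monotone transforms, a moving weight costs little. Tatti \cite{tatti} maintains the convex hull of the ROC curve in $O(\log^2N)$ time, and this hull contains an optimal threshold for every weight. For rectangles, the closest work is static. Sakai \cite{sakai} indexes an array so that its maximum-sum interval can be found after any offset is subtracted from all entries. Bernholt et al.\ \cite{bernholt} compute the relevant convex hull in linear time. Jo and K\"oppl \cite{jo} add range queries and show that a binary array has $\Theta(N^{2/3})$ critical offsets in the worst case. With updates, a block decomposition familiar from programming contests takes $\tilde O(\sqrt N)$ time. We know of no earlier polynomial lower bound, and of no bound in terms of the drift of the weight.

In this work, we determine the exponent of the update time. Write the class weight as $\alpha=1/\theta-1$. Suppose that $\theta$ moves by at most $N^\gamma/n$ at the $n$th sample and that the sample weights are integers at most $N^b$. Let
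\begin{equation}\label{eq:phi}
\varphi=\min\left\{\frac{1+\gamma+2b}{4},\ \frac{2(1+b)}{5},\ \frac12\right\}.
\end{equation}
If $\varphi\le0$, our algorithm takes $O(\log N)$ time per sample. Otherwise it takes $\tilde O(N^\varphi)$ worst-case time (Theorem~\ref{thm:upper}), and amortized time $O(N^{\varphi-\epsilon})$ would refute the Online Matrix-Vector (OMv) conjecture \cite{omv} (Theorem~\ref{thm:lower}). The lower bound holds even for the balanced weight, which an adversary can move only through the data (Theorem~\ref{thm:balanced}). The main cases are as follows.

\begin{center}
\begin{tabular}{lll}
Class weight & Sample weights & Time per sample\\\hline
fixed \cite{source} & any & $O(\log N)$\\
balanced & $1$ & $N^{1/4\pm o(1)}$\\
arbitrary & $1$ & $N^{2/5\pm o(1)}$\\
arbitrary & up to $N^b$, $b\ge\frac14$ & $N^{1/2\pm o(1)}$
\end{tabular}
\end{center}

The upper bounds for the last two terms of \eqref{eq:phi} follow routinely from the static results. Our contributions are the algorithm for the first term and the matching lower bounds for all three. We use the classical theory of convex lattice polygons \cite{jarnik,andrews} and weight-balanced B-trees \cite{arge}. We also borrow from black-box kinetic data structures \cite{deberg} the idea of using a speed limit to schedule recomputation.

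\section{Preliminaries}

\subsection{Problem Definition}

\begin{definition}\label{def:problem}
In round $n\le N$ we receive a score $x_n$, a label $y_n\in\{0,1\}$, a sample weight $\beta_n\in\{1,\ldots,\beta\}$ and a parameter $\theta_n\in[0,1]$. We must then report a unimodal function $C$, with values in $[Q_0,Q_1]$, that minimizes
\begin{equation}\label{eq:loss}
\sum_{m=1}^{n}\beta_m(\theta_n-y_m)\,C(x_m).
\end{equation}
The stream has \emph{drift} $D>0$ if $|\theta_n-\theta_{n-1}|\le D/n$ for all $n\ge2$.
\end{definition}

For $\theta_n=1/(1+\alpha)$, the coefficients in \eqref{eq:loss} are proportional to the losses $z_m=\beta_m-\beta_m(\alpha+1)y_m$ of \cite{source}. The only difference is that $\alpha$ may now vary. Every stream has drift $N$.

\begin{definition}
In the \emph{balanced} problem, $\beta=1$ and $\theta_n=\frac1n\sum_{m\le n}y_m$.
\end{definition}

The balanced problem has drift $1$, since $\theta_n-\theta_{n-1}=(y_n-\theta_{n-1})/n$. Its solution maximizes the true positive rate minus the false positive rate, and hence the balanced accuracy.

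\begin{assumption}
The scores are distinct. We use a word RAM with $O(\log N)$-bit words, and the scores, $\beta$, $D$ and $\theta_n$ are integers or fractions of $O(\log N)$ bits.
\end{assumption}

\subsection{Optimality of Rectangles}

An \emph{interval} is a possibly empty set of samples that are consecutive in score order. Its \emph{gain} is
\[
G_\theta(I)=\sum_{m\in I}\beta_m(y_m-\theta).
\]

\begin{proposition}[\cite{source}]
If $I$ maximizes $G_{\theta_n}$, then the rectangle that equals $Q_1$ on $I$ and $Q_0$ elsewhere minimizes \eqref{eq:loss}.
\end{proposition}
\begin{proof}
For unimodal $C$, each set $I_t=\{m:C(x_m)>t\}$ is an interval, and \eqref{eq:loss} is a constant minus $\int_{Q_0}^{Q_1}G_{\theta_n}(I_t)\,dt$.
\end{proof}

An algorithm therefore reports the two end samples of an interval of maximum gain, or reports that this interval is empty.

\section{Summaries of the Optimal Rectangle}

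\subsection{Useful Definitions}

\begin{definition}
The \emph{summary} of an interval $V$ consists of four functions of $\theta$. They are the total gain $A=G_\theta(V)$ and the maximum gains $P$, $S$ and $F$ of a prefix, a suffix and a subinterval of $V$. The empty choice is allowed in each maximum.
\end{definition}

If $V$ is $V'$ followed by $V''$, then
\begin{equation}\label{eq:merge}
\begin{aligned}
A&=A'+A'',\\
P&=\max\{P',\,A'+P''\},\\
S&=\max\{S'',\,S'+A''\},\\
F&=\max\{F',\,F'',\,S'+P''\}.
\end{aligned}
\end{equation}
These functions are convex and piecewise linear. We store them on a \emph{window} of values of $\theta$, as sorted arrays of maximal linear pieces. Each piece carries the end samples of an interval that attains it. On a common window, \eqref{eq:merge} can be computed by a scan, in time linear in the number of input pieces.

\subsection{Number of Linear Pieces}

The second bound below is the classical vertex bound for convex lattice chains \cite{jarnik,andrews}, restricted to a window. A linear bound like the first also follows from \cite{bernholt}.

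\begin{lemma}\label{lem:pieces}
If $V$ has $w$ samples, each function in its summary has at most
\[
\min\{2w,\ 1+(\beta^2w^2\delta)^{1/3}\}
\]
breakpoints in any window of length $\delta$.
\end{lemma}
\begin{proof}
The first bound is clear for $A$, $P$ and $S$. For $F$, choose one optimal interval in the interior of each piece. Let $I$ and $I'$ be chosen at $\theta<\theta'$, and suppose that they intersect but $I'\not\subseteq I$. Then $I'$ has a nonempty end part $E$ that lies outside $I$ and is adjacent to it. Optimality of $I'$ gives $G_{\theta'}(E)\ge0$. Hence $G_\theta(E)>0$, and $I\cup E$ is better than $I$ at $\theta$, a contradiction. The chosen intervals are thus pairwise nested or disjoint, so there are at most $2w$ of them.

Each function is a maximum of lines $p-\theta q$ with integers $p$ and $0\le q\le\beta w$. Let $\tau_1<\cdots<\tau_m$ be its breakpoints in the window, and let $d_j\ge1$ be the jump of the slope at $\tau_j$. Then $\sum_jd_j\le\beta w$ and $d_j\tau_j$ is an integer, so $d_jd_{j+1}(\tau_{j+1}-\tau_j)\ge1$. H\"older's inequality gives
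\[
m-1\le\sum_{j<m}\big(d_jd_{j+1}(\tau_{j+1}-\tau_j)\big)^{1/3}\le(\beta^2w^2\delta)^{1/3}.\qedhere
\]
\end{proof}

\subsection{Block Approach: Ignoring the Drift}

Divide the samples into blocks of about $g$ samples and keep their summaries on all of $[0,1]$. A new sample changes one block, at a cost of about $\min\{g,(\beta g)^{2/3}\}$. An answer requires evaluating $N/g$ summaries. Balancing these costs gives the last two terms of \eqref{eq:phi}.

Lemma~\ref{lem:pieces} suggests keeping only a narrow window around the current $\theta$. With one common window, however, everything must be rebuilt whenever $\theta$ leaves it. The next section gives each scale its own window, with wide windows for short intervals and narrow windows for long ones.

\section{Online Algorithm for a Drifting Weight}

Let $L=N\log N$ and
\begin{equation}\label{eq:T}
T=\min\{(\beta^2DL)^{1/4},\ (\beta L)^{2/5},\ L^{1/2}\}.
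\end{equation}
Set $g=L/T$ and $h=\max\{1,\lfloor\log_8g\rfloor\}$.

The samples are the leaves, at level $0$, of a weight-balanced B-tree \cite{arge} ordered by score. The \emph{size} of a node is its number of leaves. A node at level $i\ge1$ is split when its size reaches $2\cdot8^i$, and splitting the root creates a new root. Splits are done bottom-up. The children then have size at most $8^i/4$, so both parts can be given size at least $8^i/2$.

It follows that every node at level $i$, including the root, has size between $8^{i-1}$ and $2\cdot8^i$. The degrees are bounded and the height is $O(\log N)$. In round $n$, level $i$ has at most $8n/8^i$ nodes.

Leaves store their summaries on $[0,1]$. Nodes at levels $1\le i\le h$ store theirs on a window of radius
\[
\rho_i=16D/8^i,
\]
and each of these levels keeps its nodes in a queue. To \emph{refresh} a node at level $i$ in round $n$, we compute its summary on
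\[
[\theta_n-\rho_i,\ \theta_n+\rho_i]\cap[0,1]
\]
from the summaries of its children, and move it to the back of its queue. Round $n$ proceeds as follows.
\begin{enumerate}
\item Insert the new leaf and do the necessary splits, removing the split nodes from their queues.
\item From level $1$ up to level $h$, refresh the ancestors of the new leaf and all newly created nodes.
\item Refresh the node at the front of each nonempty queue.
\item Take the nodes at level $h$, or the root if the tree is lower. Evaluate their summaries at $\theta_n$ by binary search, combine the values from left to right by \eqref{eq:merge}, and report the interval that attains $F$.
\end{enumerate}

\begin{lemma}\label{lem:valid}
At every moment of round $n$, a node at level $i$ that was last refreshed in round $m$ satisfies $|\theta_n-\theta_m|\le\rho_i/2$. Consequently, every refresh and every answer is correct.
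\end{lemma}
\begin{proof}
When the node went to the back of its queue, the queue had length $\ell\le8m/8^i$. No node is ever placed ahead of it, and every later round removes the front node. So it is refreshed again by round $m+\ell$, and
\[
|\theta_n-\theta_m|\le\frac{(n-m)D}{m}\le\frac{8D}{8^i}=\frac{\rho_i}2.
\]
Its window thus contains every point of $[0,1]$ within $\rho_i/2$ of $\theta_n$. This covers $\theta_n$ and the window of radius $\rho_{i+1}=\rho_i/8$ that its parent may request. Finally, a stored summary remains exact on its window until the samples of the node change. Step 2 refreshes every node whose samples have changed before its summary is used.
\end{proof}

\begin{lemma}\label{lem:cost}
A refresh at level $i$ takes $O(1+\mu(8^i))$ time, where
\[
\mu(w)=\min\{(\beta^2Dw)^{1/3},\ (\beta w)^{2/3},\ w\}.
\]
\end{lemma}
\begin{proof}
The node has $O(1)$ children. Each is a leaf, or has size $O(8^i)$ and a window of length $O(\min\{1,D/8^i\})$. Lemma~\ref{lem:pieces} bounds the number of their pieces by $O(1+\mu(8^i))$, and we apply \eqref{eq:merge} a bounded number of times.
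\end{proof}

\begin{theorem}\label{thm:upper}
On every stream with drift $D$, the algorithm maintains an optimal unimodal fit in $O(\log N+T)$ worst-case time per sample. For the balanced problem, this is $O((N\log N)^{1/4})$.
\end{theorem}
\begin{proof}
Correctness is Lemma~\ref{lem:valid}. Step 1 takes $O(\log N)$ time. Steps 2 and 3 make $O(1)$ refreshes per level. Each term of $\mu(8^i)$ grows geometrically with $i$, so by Lemma~\ref{lem:cost} these steps cost $O(\log N+\mu(g))$. Whichever term attains the minimum in \eqref{eq:T}, the corresponding term of $\mu(L/T)$ equals $T$. Hence $\mu(g)\le T$. Step 4 visits $O(1+N/g)$ nodes and costs $O(\log N+L/g)=O(\log N+T)$.
\end{proof}

A fixed class weight has drift $1/(\beta^2N)$, so Theorem~\ref{thm:upper} includes the $O(\log N)$ bound of \cite{source} for these losses.

The horizon need not be known. During rounds $N/2+1,\ldots,N$, we replay the stream at double speed into a copy with horizon $2N$, which then takes over. This changes the worst-case time by a constant factor.

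\section{Optimality of the Update Time}

\begin{conjecture}[OMv \cite{omv}]
An $R\times R$ Boolean matrix $M$ is given, followed by $R$ Boolean vectors $v$. Each Boolean product $Mv$ must be output before the next vector is revealed. For no $\epsilon>0$ can this be done in total time $O(R^{3-\epsilon})$ with error probability at most $1/3$.
\end{conjecture}

Alman and Vassilevska Williams \cite{avw} recently refuted the 3SUM and APSP hypotheses and certain hinted variants of OMv. We use only the original conjecture, which to our knowledge remains open. Our lower bounds allow randomized algorithms whose answers on any fixed stream are all correct with probability at least $2/3$.

\subsection{Encoding a Matrix in the Labels}

We describe the data by a binary word in score order, where a sample of weight $j$ stands for $j$ equal letters. For $0<\theta<1$, some factor (contiguous subword) of maximum gain is a union of maximal runs. So the word and the samples have the same maximum gain.

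Fix integers $K\ge1$ and $\Lambda\ge48K^{3/2}$, and put $U=\Lambda/(2K)$. We first need many fractions with small denominators in a narrow window. This is a sheared form of Jarn\'ik's construction \cite{jarnik}.

\begin{lemma}\label{lem:slopes}
In $O(K\log(2K))$ time, we can find a window $J=[a,a']\subseteq[\frac13,\frac12)$ of length $|J|=O(K/U^2)$ and fractions $s_j=p_j/q_j$ with $q_j\le U$ and
\[
a'>s_1>s_2>\cdots>s_{2K}>a.
\]
Consecutive fractions differ by at least $1/U^2$.
\end{lemma}
\begin{proof}
Let $\kappa=\lceil2\sqrt K\rceil\le3\sqrt K$ and $r=\lfloor U/(4\kappa)\rfloor-1$. The bound on $\Lambda$ gives $r\ge1$. Take
\[
a=\frac r{2r+1},\qquad a'=\frac{r+1}{2r+3}.
\]
Then $|J|=1/((2r+1)(2r+3))=O(K/U^2)$. For coprime $\lambda,\lambda'\in\{1,\ldots,\kappa\}$, let
\[
(p,q)=\lambda\,(r,\,2r+1)+\lambda'\,(r+1,\,2r+3).
\]
Then $q\le4\kappa(r+1)\le U$ and $a<p/q<a'$, and different pairs give different fractions. The reciprocal squares of the primes sum to less than $1/2$, so there are at least $\kappa^2/2\ge2K$ coprime pairs. Distinct fractions with denominators at most $U$ differ by at least $1/U^2$.
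\end{proof}

Define the words $e_j=0^{q_j-p_j}1^{p_j}$, which have gain $q_j(s_j-\theta)$. Also define
\[
\Gamma_i=(s_{2i},s_{2i-1}),\qquad \Phi(\theta)=\sum_{j=1}^{2K}\max\{0,G_\theta(e_j)\}.
\]

Let $M$ be a $K\times K$ Boolean matrix. We encode column $k$ by a \emph{tail} $t_k$, which is a concatenation of $K$ pairs. The $i$th pair is $e_{2i-1}e_{2i}$ if $M_{ik}=1$, and $e_{2i}e_{2i-1}$ otherwise. Each tail has length at most $\Lambda$. Let $\psi_k(\theta)$ be the maximum gain of a prefix of $t_k$.

\begin{lemma}\label{lem:tail}
For $\theta\in\Gamma_i$ we have $\psi_k(\theta)\le\Phi(\theta)$, with equality if and only if $M_{ik}=1$.
\end{lemma}
\begin{proof}
Along each $e_j$, the gain of a prefix first falls and then rises. So some best prefix consists of whole words $e_j$. The words $e_1,\ldots,e_{2i-1}$ have positive gain and all others have negative gain. The value $\Phi(\theta)$ is therefore an upper bound, and is attained only if exactly these words form a prefix. This happens if and only if $e_{2i-1}$ precedes $e_{2i}$.
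\end{proof}

The full word is
\[
\pi_1\pi_2\cdots\pi_K\,\omega,\qquad \pi_k=1^{H_k}\,t_k\,0^{Z_k}.
\]
We call $1^{H_k}$ a \emph{head}, $0^{Z_k}$ a \emph{separator} and $\omega$ the \emph{reservoir}. New samples are appended to one of these regions. Using the pair (region, arrival time) as the score gives the required order.

\begin{lemma}\label{lem:local}
Let $\theta\in J$. Suppose that $H_k\ge\Lambda$ and $G_\theta(\pi_k)\le0$ for all $k$, and that no factor of $\omega$ has gain above $\Lambda/2$. Then the maximum gain in the full word is
\begin{equation}\label{eq:opt}
\max_k\big[(1-\theta)H_k+\psi_k(\theta)\big].
\end{equation}
\end{lemma}
\begin{proof}
A prefix of $\pi_k$ that ends in the head has nonnegative gain. So does one that ends in the tail, since $(1-\theta)H_k\ge\theta\Lambda$. Any other prefix has gain at least $G_\theta(\pi_k)$. Hence every suffix of $\pi_k$ has nonpositive gain. By deleting such suffixes, we may assume that an optimal factor lies inside one $\pi_k$ or inside $\omega$.

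A factor of $\pi_k$ that starts in the separator has nonpositive gain. Any other factor can be extended to the start of $\pi_k$ without loss. So the best gain in $\pi_k$ is that of its best prefix, $(1-\theta)H_k+\psi_k(\theta)$. This is at least $\Lambda/2$, so $\omega$ does no better.
\end{proof}

\subsection{Multiplying by a Vector}

Initially, $H_k=\Lambda$ for all $k$ and $\omega$ is empty. A \emph{sweep} is a sequence of insertions into $\omega$ such that, for every $i$, there is a round in which $\theta\in\Gamma_i$ and the hypotheses of Lemma~\ref{lem:local} hold. A vector $v\in\{0,1\}^K$ is processed in one \emph{phase}, which starts with all heads of the same length $H$.
\begin{enumerate}
\item Add a one to head $k$ for every $k$ with $v_k=1$.
\item Perform a sweep.
\item Add a one to each of the other heads.
\end{enumerate}
Steps 1 and 3 may also add zeros to the separators.

\begin{lemma}\label{lem:reduction}
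Let $K\le R$ and $\Lambda=R^{O(1)}$. Suppose that the initial word and any $R$ phases can be generated online as a stream of $O(KR)$ samples, in $O(\log R)$ amortized time per sample. If an algorithm solves Definition~\ref{def:problem} on these streams in total time $\mathcal T$, then OMv can be solved in time
\[
O\big((R/K)^2(\mathcal T+KR\log R)\log R\big).
\]
\end{lemma}
\begin{proof}
Consider the round of the sweep that belongs to $\Gamma_i$. By Lemmas~\ref{lem:tail} and \ref{lem:local}, the maximum gain equals
\[
(1-\theta)(H+1)+\Phi(\theta)
\]
if and only if some $k$ has $v_k=M_{ik}=1$. We compute the gain of the reported interval with a search tree of partial sums, and $\Phi(\theta)$ from the partial sums of the $p_j$ and $q_j$. So we obtain $(Mv)_i$ in $O(\log R)$ additional time.

Now pad an $R\times R$ matrix with zeros and cut it into $\lceil R/K\rceil^2$ tiles of size $K\times K$. Keep one stream per tile. For each input vector, run one phase in every stream and combine the results by OR. The streams do not depend on the answers of the algorithm. Hence a majority vote over $O(\log R)$ independent copies per tile makes all products correct with probability at least $2/3$.
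\end{proof}

\subsection{Lower Bound for Every Drift}

\begin{theorem}\label{thm:lower}
Fix $b\ge0$ and a real $\gamma$ for which $\varphi>0$ in \eqref{eq:phi}, and fix $\epsilon>0$. Under the OMv conjecture, no algorithm solves Definition~\ref{def:problem} in total time $O(N^{1+\varphi-\epsilon})$ on all streams with at most $N$ samples, sample weights at most $N^b$ and drift $N^\gamma$.
\end{theorem}
\begin{proof}
Given a large $R$, set
\[
N=\lceil R^{1/(1-\varphi)}\rceil,\quad K=\lfloor cN^\varphi\rfloor,\quad \beta=\lfloor N^b\rfloor,\quad\Lambda=\beta R,
\]
where $c>0$ is a small constant. Then $N^{1-\varphi}/2\le R\le N^{1-\varphi}$ and $\Lambda\ge N^{1+b-\varphi}/4$. For small enough $c$, each term of \eqref{eq:phi} gives one inequality that we need:
\begin{align*}
\varphi\le\tfrac12&\ \Longrightarrow\ K\le R,\\
\varphi\le\tfrac{2(1+b)}5&\ \Longrightarrow\ 48K^{3/2}\le\Lambda,\\
\varphi\le\tfrac{1+\gamma+2b}4&\ \Longrightarrow\ \eta:=\frac1{2U^2}=\frac{2K^2}{\Lambda^2}\le\frac{N^\gamma}N.
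\end{align*}

Take $Z_k=6\Lambda$ throughout. Over $R$ phases we have $H_k\le2\Lambda$, so for $\theta\in J$,
\[
G_\theta(\pi_k)\le\tfrac23\cdot3\Lambda-\tfrac13\cdot6\Lambda=0.
\]
Each initial $\pi_k$ has $O(K)$ runs and length $O(\Lambda)$. It can therefore be written with $O(K+\Lambda/\beta)=O(R)$ samples of weight at most $\beta$. All later samples have weight $1$.

Outside the sweeps, we keep $\theta=a$. In a sweep, we move $\theta$ to $a'$ and back in steps of at most $\eta$, appending one zero to $\omega$ at each step. This respects the drift bound and takes $O(1+|J|/\eta)=O(K)$ samples. It visits every $\Gamma_i$, since these have length at least $2\eta$. The reservoir contains only zeros, so Lemma~\ref{lem:local} applies.

The stream has $O(KR)$ samples, with an absolute implied constant. As $KR\le cN$, this is at most $N$ for small $c$. Since $N^{1+\varphi}=\Theta(K^2R)$, the assumed algorithm has $\mathcal T=O(K^2RN^{-\epsilon})$. Lemma~\ref{lem:reduction} then solves OMv in time $\tilde O(R^3(N^{-\epsilon}+1/K))$, which contradicts the conjecture.
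\end{proof}

\subsection{Lower Bound for Balanced Classes}

In the balanced problem we cannot choose $\theta$, and the total gain is always zero. Long separators would have to be offset by a large gain in the reservoir, which would then contain the optimum. We therefore keep the separators as short as possible and steer $\theta$ through the reservoir.

\begin{theorem}\label{thm:balanced}
Under the OMv conjecture, for no $\epsilon>0$ can the balanced problem be solved in total time $O(N^{5/4-\epsilon})$.
\end{theorem}
\begin{proof}
For large $R$, set $\Lambda=R$ and $K=\lceil R^{1/3}\rceil$. Then $\Lambda\ge48K^{3/2}$ and $|J|=O(K^3/R^2)=O(1/R)$.

\emph{Separators.} Let $Z_k$ be the least integer with $G_a(\pi_k)\le0$. Initially $Z_k=O(R)$. After a one is added to a head, at most two zeros restore this property, because $a\ge1/3$. During a sweep we thus have $G_\theta(\pi_k)\le0$ for all $\theta\ge a$, and
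\[
E:=\sum_kG_a(\pi_k)\in(-K/2,\,0].
\]
If the word has length $n$, its balanced parameter is
\begin{equation}\label{eq:steer}
\theta=a+\frac{E+G_a(\omega)}n.
\end{equation}

\emph{Sweeps.} We append zeros to $\omega$ while $\theta>a$, and then append ones while $\theta<a'$. The heads give $n\ge KR$, so each one raises $\theta$ by at most
\[
\frac1{KR}<\frac{4K^2}{R^2}=\frac1{U^2}.
\]
Hence $\theta$ visits every $\Gamma_i$.

By \eqref{eq:steer}, a zero is appended only when $G_a(\omega)>0$, and a one only when $G_a(\omega)<n|J|+K/2$. At all times, therefore,
\begin{equation}\label{eq:reservoir}
-\tfrac12<G_a(\omega)<n|J|+\tfrac K2+1.
\end{equation}

\emph{Length of the stream.} A zero lowers $G_a(\omega)$ by at least $1/3$, and a one raises it by at least $1/2$. By \eqref{eq:reservoir}, a phase that takes the length from $n$ to $n'$ satisfies
\[
n'\le n+O(K)+O(n'/R).
\]
The initial length is $O(KR)$ and $(1-O(1/R))^{-R}=O(1)$. So the length is still $O(KR)$ after $R$ phases.

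\emph{Gain in the reservoir.} The right side of \eqref{eq:reservoir} is thus $O(K)$. Every prefix of $\omega$ is an earlier state of $\omega$ and obeys this bound. Hence, for $\theta\ge a$, every factor of $\omega$ has gain at most $O(K)$, which is below $\Lambda/2$ for large $R$. All hypotheses of Lemma~\ref{lem:local} hold, so our sweeps are valid.

The stream has $O(R^{4/3})$ samples, and the assumed algorithm has $\mathcal T=O(R^{5/3-4\epsilon/3})$. Since $(R/K)^2\le R^{4/3}$, Lemma~\ref{lem:reduction} solves OMv in time $\tilde O(R^{3-4\epsilon/3}+R^{8/3})$, which contradicts the conjecture.
\end{proof}

This hardness depends on the fit being unimodal. Suppose that we accepted the better of a rectangle and the complement of a rectangle. As the total gain is zero, the optimum would be the largest prefix gain minus the smallest. Both can be read from the ROC hulls maintained in \cite{tatti}, in $O(\log^2N)$ time per sample.

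\section{Conclusion}

We studied sequential unimodal fitting when a changing class weight applies to the whole history. Storing each summary on a window inversely proportional to its size gives an exact algorithm with update exponent \eqref{eq:phi}. Under the OMv conjecture, no smaller exponent is possible for any polynomial drift rate and range of sample weights. In particular, keeping the classes balanced raises the cost of the optimal rectangle from logarithmic to $N^{1/4\pm o(1)}$ per sample, while the cost of the optimal threshold stays polylogarithmic.

\begin{thebibliography}{99}
\bibitem{zadrozny} B. Zadrozny and C. Elkan, ``Transforming classifier scores into accurate multiclass probability estimates,'' in \emph{Proc. KDD}, 2002.
\bibitem{stout} Q. F. Stout, ``Unimodal regression via prefix isotonic regression,'' \emph{Comput. Statist. Data Anal.}, vol. 53, 2008.
\bibitem{source} K. Gokcesu and H. Gokcesu, ``Sequential linearithmic time optimal unimodal fitting when minimizing univariate linear losses,'' arXiv:2304.02141, 2023.
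\bibitem{dgm} D. P. Dobkin, D. Gunopulos, and W. Maass, ``Computing the maximum bichromatic discrepancy, with applications to computer graphics and machine learning,'' \emph{J. Comput. System Sci.}, vol. 52, 1996.
\bibitem{elkan} C. Elkan, ``The foundations of cost-sensitive learning,'' in \emph{Proc. IJCAI}, 2001.
\bibitem{tatti} N. Tatti, ``Maintaining AUC and $H$-measure over time,'' arXiv:2112.06160, 2021.
\bibitem{sakai} Y. Sakai, ``A data structure for the maximum-sum segment problem with offsets,'' in \emph{Proc. CPM}, 2024.
\bibitem{bernholt} T. Bernholt, F. Eisenbrand, and T. Hofmeister, ``Constrained Minkowski sums: A geometric framework for solving interval problems in computational biology efficiently,'' \emph{Discrete Comput. Geom.}, vol. 42, 2009.
\bibitem{jo} S. Jo and D. K\"oppl, ``Indexing range maximum-sum segment queries with offsets,'' arXiv:2607.18739, 2026.
\bibitem{omv} M. Henzinger, S. Krinninger, D. Nanongkai, and T. Saranurak, ``Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture,'' in \emph{Proc. STOC}, 2015.
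\bibitem{jarnik} V. Jarn\'ik, ``\"Uber die Gitterpunkte auf konvexen Kurven,'' \emph{Math. Z.}, vol. 24, 1926.
\bibitem{andrews} G. E. Andrews, ``A lower bound for the volume of strictly convex bodies with many boundary lattice points,'' \emph{Trans. Amer. Math. Soc.}, vol. 106, 1963.
\bibitem{arge} L. Arge and J. S. Vitter, ``Optimal external memory interval management,'' \emph{SIAM J. Comput.}, vol. 32, 2003.
\bibitem{deberg} M. de Berg, M. Roeloffzen, and B. Speckmann, ``Kinetic convex hulls and Delaunay triangulations in the black-box model,'' in \emph{Proc. SoCG}, 2011.
\bibitem{avw} J. Alman and V. Vassilevska Williams, ``Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs,'' arXiv:2610.06783, 2026.
\end{thebibliography}

\end{document}
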